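# Confidence bands for diffusion processes with free knot splines: knot selection can be ignored

Claude

*Autonomous unpublished manuscript*

## Abstract

The drift of a diffusion type process is estimated by a tensor product spline in $d$ variables. The knots, whose number grows with the sample size, are chosen from the same data by maximum likelihood, AIC or BIC. We show that when $d\ge 2$ this selection has no asymptotic effect on the usual confidence intervals and bands. The estimate, centered at the best approximation in the selected space and divided by its fixed knot standard error, is asymptotically standard normal. The fixed knot simultaneous band over any prescribed set has asymptotically exact coverage. With undersmoothing, both statements apply to the drift itself. No sample splitting, randomization or enlargement of critical values is needed, and the knots need not be identifiable. The conclusion can fail when $d=1$, and it can fail for other selection rules when $d=2$. Multivariate regression with normal errors is a special case.

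*MSC:* primary 62G15; secondary 62G08, 62M09

*Keywords:* Asymptotic normality; Coupling; Drift coefficient; Post-selection inference; Tensor product splines; Time-dependent covariates

## 1. Introduction

In a diffusion type model with time-dependent covariates, the drift is a function of at least two variables: time and the current covariate values. Stone and Huang (2003), referred to below as SH (2003), estimated this function by a tensor product spline, maximizing the likelihood over the knots as well as the coefficients. Building on Stone and Huang (2002), they obtained rates of convergence.

A rate does not say what error bars should accompany an estimate, and this question was central to some of the methodology that motivated their theory. Working with univariate splines, Kooperberg and Stone (2002, 2004) noted that treating the selected model as fixed gives intervals with too little coverage, and they compared several corrections. Mao and Zhao (2003) obtained intervals by treating the knots as the parameters of a nonlinear regression. When the number of knots grows, distribution theory is available for knots that do not depend on the responses; see Zhou et al. (1998), Huang (2003) and Cattaneo et al. (2020, 2024). We know of no limit distribution for a spline estimate with a growing number of knots placed by maximum likelihood.

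In this paper we obtain that distribution, both at a point and for the supremum over an arbitrary set, whenever there are at least two variables. It is the same as if the selected knots had been fixed in advance.

This is unusual for inference after model selection. Limit distributions are typically nonnormal (Leeb and Pötscher, 2005). The standard remedies are to enlarge the critical values (Berk et al., 2013), or to split or randomize the data (Tian and Taylor, 2018; Leiner et al., 2021; Zrnic and Jordan, 2023). Here the tensor product supplies its own randomization. A knot is a hyperplane, and with about $J$ knots per variable it meets about $J^{d-1}$ cells. Its position is determined by the noise in all of these cells, so the noise in any one cell has little influence on it.

The difficulty is that all the knots interact, exponentially many configurations compete, and the winner need not approach any nonrandom configuration. Moreover, the covariates may be internal, so the noise in different cells is not independent. The proof has three parts.

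1. We construct a coupling that adds a prescribed linear term to the log-likelihood by replacing a small fraction of the observed paths.
2. We use it to show that all configurations that nearly maximize the likelihood have nearly the same reproducing kernel at a given point.
3. We show that this remains true at the random points where the estimation error is largest, and deduce an approximate Gaussian integration by parts formula in which the selected knots behave as constants.

The second part is in the spirit of the isolation lemma of Mulmuley et al. (1987). It uses convexity in a perturbation parameter as in Aizenman and Wehr (1990), comparison with a nearby law as in Chatterjee (2019), and the random sign mixtures of minimax testing (Ingster and Suslina, 2003). Belloni et al. (2024) give related bounds on near ties for Gaussian vectors. The third part uses the smooth maximum and interpolation method of Chernozhukov et al. (2013).

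Section 2 states the results, Section 3 contains preliminary lemmas, and Section 4 gives the main proofs. The counterexamples are in Appendix A.

We use the following notation. The relations $\lesssim$ and $\asymp$ hold up to positive constants. The letter $\lambda$ denotes a quantity $C(\log n)^C$, where $C$ may change from line to line but is fixed once it enters a definition. Both $a\preceq b$ and $a=\tilde O(b)$ mean that $|a|\le\lambda b$. A quantity is *negligible* if it is $O(n^{-c})$ for every $c$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. All bounds are for large $n$ and are uniform in the points, knots and perturbations involved. In particular, polynomially many w.o.p. events hold simultaneously w.o.p. The standard normal distribution function is $\Phi$.

## 2. Statement of results

### 2.1. Setup

We observe $n$ independent realizations of
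$$
dY(t)=\eta(U(t))\,dt+\sigma(t)\,dW(t),\qquad 0\le t\le\tau,
$$
together with $U(t)$, at the times when a predictable indicator $Z(t)$ equals one. Here $W$ is a Wiener process, $\sigma$ is known and predictable, and $U$ is a predictable process lying in $\mathcal U=[0,1]^d$ when $Z=1$. It may depend on the past of $Y$.

After rescaling, the model of SH (2003) has $U(t)=(t,X(t))$, so $d\ge2$ as soon as there is one covariate. Taking $U$ constant in time, $\sigma$ constant and $Z\equiv1$ gives random design regression with normal errors.

For a bounded function $f$ on $\mathcal U$, put
$$
A(f)=\int Z\sigma^{-2}f(U)\,dt,\qquad M(f)=\int Z\sigma^{-1}f(U)\,dW .
$$
A subscript $i$ refers to the $i$th realization. The next two assumptions amount to Assumptions 2.1–2.3 of SH (2003).

**Assumption 2.1.** The function $\eta$ is bounded, and $\sigma$ is bounded away from zero and infinity when $Z=1$.

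**Assumption 2.2.** We have $EA(f)=\int_{\mathcal U}fw$, where $w$ is bounded away from zero and infinity.

Set $\langle f,g\rangle=\int fgw$ and $\|f\|^2=\langle f,f\rangle$, so that $EM(f)M(g)=\langle f,g\rangle$. The normalized partial log-likelihood is
$$
\ell(g)=\frac1n\sum_i\Big[\int Z_i\sigma_i^{-2}g(U_i)\,dY_i-\frac12A_i(g^2)\Big].
$$

### 2.2. Spline estimation: free knots

Fix an order $m\ge2$. Let $J=J_n$ be an integer and put $N=J^d$. A configuration $\gamma$ specifies interior knots $\gamma_{l1}\le\dots\le\gamma_{lJ_l}$ for each variable $l$. Put $\gamma_{lj}=0$ for $j\le0$ and $\gamma_{lj}=1$ for $j>J_l$. Let $\Gamma=\Gamma_n$ be any nonrandom collection of configurations such that
$$
c_1/J\le\gamma_{l,j-1}-\gamma_{l,j-m}\le c_2/J,\qquad 2\le j\le J_l+m, \tag{2.1}
$$
for fixed $c_1,c_2>0$. This is the mesh condition of SH (2003), with comparable numbers of knots in the different variables. Up to $m-1$ knots may coincide, and the numbers $J_l\asymp J$ may vary over $\Gamma$.

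Let $\mathbb G_\gamma$ be the corresponding tensor product spline space and $\mathbf B_\gamma$ its vector of B-splines. The theoretical and empirical Gram matrices are
$$
G_\gamma=EA(\mathbf B_\gamma\mathbf B_\gamma^T),\qquad \hat G_\gamma=n^{-1}\sum_iA_i(\mathbf B_\gamma\mathbf B_\gamma^T).
$$
Let $\hat\eta_\gamma$ maximize $\ell$ over $\mathbb G_\gamma$, and let $\bar\eta_\gamma=\Pi_\gamma\eta$, where $\Pi_\gamma$ is the orthogonal projection onto $\mathbb G_\gamma$. Put $\rho_{n\gamma}=\inf_{g\in\mathbb G_\gamma}\|g-\eta\|_\infty$. As in SH (2003), we use versions of the stochastic integrals that are continuous in the knots.

Given a nonrandom penalty, let $\hat\gamma\in\Gamma$ be any measurable function of the sample such that
$$
n\ell(\hat\eta_{\hat\gamma})-\operatorname{pen}(\hat\gamma)\ge\sup_{\gamma\in\Gamma}\,[n\ell(\hat\eta_\gamma)-\operatorname{pen}(\gamma)]-J^{1/4}. \tag{2.2}
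$$
This is required only on a w.o.p. event; we show below that w.o.p. all the estimates exist and the supremum is finite. Exact maximization with no penalty gives the estimate of SH (2003). The penalties $\dim\mathbb G_\gamma$ and $\frac12(\log n)\dim\mathbb G_\gamma$ give AIC and BIC.

**Condition 2.1.** For some $c>0$, $n^c\lesssim N\lesssim n^{1/2}$. Moreover,
$$
\sup_\gamma\rho_{n\gamma}\preceq N^{-1/2},\qquad \inf_\gamma\rho_{n\gamma}^2\preceq N/n,\qquad 0\le\operatorname{pen}(\gamma)\preceq N .
$$

When $N$ grows like a power of $n$, the bounds on $N$ and on $\sup\rho_{n\gamma}$ follow from Condition 2.1 of SH (2003). The bound on $\inf\rho_{n\gamma}$ says that there are enough knots for the best configuration to balance bias and variance, up to logarithms.

Fix a set $\mathcal V_0\subset\mathcal U$ on which inference is wanted. It may be all of $\mathcal U$. Let $\mathcal V$ consist of the points of $\mathcal U$ within some fixed positive distance of $\mathcal V_0$.

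**Condition 2.2.** On $\mathcal V$, the function $w$ is Hölder continuous with exponent $1/2$, and $|\bar\eta_\gamma-\eta|\preceq(N/n)^{1/2}$ uniformly in $\gamma$.

If $\eta$ has Hölder smoothness $p\le m$ on a neighborhood of the closure of $\mathcal V$, then $|\bar\eta_\gamma-\eta|\lesssim J^{-p}$ on $\mathcal V$. This follows from (3.2) below, because $\Pi_\gamma$ reproduces Taylor polynomials.

### 2.3. Confidence intervals and bands

The fixed knot standard error and studentized error are
$$
s_\gamma(u)=\big[n^{-1}\mathbf B_\gamma(u)^T\hat G_\gamma^{-1}\mathbf B_\gamma(u)\big]^{1/2},\qquad
T_\gamma(u)=\frac{\hat\eta_\gamma(u)-\bar\eta_\gamma(u)}{s_\gamma(u)} .
$$
Given $\mathcal A\subset\mathcal V_0$, let $\hat F_\gamma$ be the distribution function, conditional on the data, of
$$
\sup_{u\in\mathcal A}\frac{|\mathbf B_\gamma(u)^T\hat G_\gamma^{-1/2}\mathbf z|}{\sqrt n\,s_\gamma(u)}, \tag{2.3}
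$$
where $\mathbf z$ is an independent standard normal vector. This is the reference distribution one would simulate if $\gamma$ had been prespecified.

**Theorem 2.1.** *Let $d\ge2$, and suppose Assumptions 2.1 and 2.2 and Conditions 2.1 and 2.2 hold. For every nonrandom sequence of nonempty sets $\mathcal A=\mathcal A_n\subset\mathcal V_0$,*
$$
\hat F_{\hat\gamma}\Big(\sup_{u\in\mathcal A}|T_{\hat\gamma}(u)|\Big)\ \xrightarrow{\ d\ }\ \mathrm{Uniform}[0,1].
$$
*The same holds if the absolute values are deleted here and in (2.3). In particular,*
$$
\sup_{u\in\mathcal V_0}\ \sup_x\,\big|P(T_{\hat\gamma}(u)\le x)-\Phi(x)\big|\to0 .
$$

**Corollary 2.1.** *Under the conditions of the theorem, let $0<\alpha<1$ and let $\hat q$ be the $1-\alpha$ quantile of $\hat F_{\hat\gamma}$. The band $\hat\eta_{\hat\gamma}\pm\hat q\,s_{\hat\gamma}$ covers $\bar\eta_{\hat\gamma}$ on $\mathcal A$ with probability tending to $1-\alpha$. If also*
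$$
\sup_\gamma\sup_{\mathcal A}|\bar\eta_\gamma-\eta|=o\big((N/(n\log n))^{1/2}\big), \tag{2.4}
$$
*then it covers $\eta$ on $\mathcal A$ with probability tending to $1-\alpha$.*

Suppose, for example, that $\eta$ has smoothness $p$ on $\mathcal U$, with $d/2<p\le m$, and that $J\asymp n^{1/(2p+d)}\log n$. Then all the growth and approximation conditions hold, including (2.4).

The result also covers functions for which the placement of knots matters to the rate. Take $d=2$, the same $J$, and
$$
\eta(t,x)=\eta_0(t,x)+\eta_1(t)|x-x^*|,
$$
where $\eta_0$ and $\eta_1$ have smoothness $p\in(1,m]$ and $x^*$ is unknown. Suppose $\Gamma$ contains a configuration with an $(m-1)$-fold knot at $x^*$. Then $\sup\rho_{n\gamma}\lesssim J^{-1}$ and $\inf\rho_{n\gamma}\lesssim J^{-p}$. The approximation conditions therefore hold for any $\mathcal V_0$ at positive distance from the line $x=x^*$.

Both the dimension and the selection rule matter.

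**Proposition 2.1.** *The conclusion of Theorem 2.1 can fail, with $\mathcal A_n$ a single point and all other hypotheses in force, in each of the following cases:*

*(i) $d=1$ and $\hat\gamma$ maximizes the likelihood;*

*(ii) $d=2$ and $\hat\gamma$ is not required to satisfy (2.2).*

**Remark.** The theorem concerns near global maximizers in saturated models, which is the setting of SH (2003). It makes no claim about additive models, or about stepwise searches that do not achieve (2.2).

## 3. Preliminary lemmas

The hypotheses of Theorem 2.1 are in force in Sections 3 and 4. We often use
$$
(N/n)^{1/2}\lesssim n^{-1/4}\lesssim N^{-1/2}\le J^{-1}.
$$

### 3.1. Spline kernels

By (2.1), the B-splines have supports with sides of order $1/J$ and bounded overlap. They are Lipschitz with constant $O(J)$, both in their argument and in their knots. For the latter, differentiate the defining divided differences; see also Stone and Huang (2002, Lemma A.1). Stability of the basis (Schumaker, 1981) gives
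$$
\|b^T\mathbf B_\gamma\|_{L_q}\asymp N^{-1/q}|b|_q,\qquad 1\le q\le\infty. \tag{3.1}
$$
Thus $NG_\gamma$ is banded, with eigenvalues bounded away from zero and infinity. The entries of its inverse therefore decay exponentially in the distance between multi-indices (Demko et al., 1984).

It follows that the kernel $K_\gamma(u,u')=\mathbf B_\gamma(u)^TG_\gamma^{-1}\mathbf B_\gamma(u')$ of $\Pi_\gamma$ satisfies
$$
K_\gamma(u,u)\asymp N,\qquad |K_\gamma(u,u')|\lesssim Ne^{-cJ|u-u'|}. \tag{3.2}
$$
In particular, $\Pi_\gamma$ is bounded in the supremum norm, and $\|\bar\eta_\gamma-\eta\|_\infty\preceq N^{-1/2}$.

Put $k_{\gamma u}=K_\gamma(u,\cdot)/K_\gamma(u,u)^{1/2}$. Then
$$
\|k_{\gamma u}\|=1,\quad \|k_{\gamma u}\|_\infty\lesssim N^{1/2},\quad \|k_{\gamma u}\|_{L_1}\lesssim N^{-1/2},\quad \|k_{\gamma u}-k_{\gamma u'}\|\lesssim J|u-u'|.
$$
In the expansion of $k_{\gamma u}$, a B-spline at distance $r/J$ from $u$ has coefficient $O(N^{1/2}e^{-cr})$.

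Partition $\mathcal U$ into cubes of side $1/J$, called *cells*. For $0<\epsilon<1/2$, the family of all $k_{\gamma u}$ with $u$ in a given cell has an $\epsilon$-net in $\|\cdot\|$ of cardinality at most
$$
\exp\big(C\log^{d+1}(1/\epsilon)\big). \tag{3.3}
$$
To see this, discard the B-splines at distance more than $C\log(1/\epsilon)/J$ from the cell. Then round the remaining $O(\log^d(1/\epsilon))$ coefficients and knots to accuracies $\epsilon^CN^{1/2}$ and $\epsilon^C/J$, respectively.

### 3.2. Expansions that are uniform in the knots

Set
$$
\xi(f)=n^{-1/2}\sum_iM_i(f),\qquad \nu(f)=n^{-1/2}\sum_i[A_i(f)-EA(f)].
$$
The quadratic variation of $M(f)$ is $A(f^2)\lesssim\|f\|_\infty^2$. The Burkholder–Davis–Gundy inequality, whose $L_q$ constant is of order $\sqrt q$ (Davis, 1976), gives
$$
E|M(f)|^q\le(Cq)^{q/2}\|f\|^2\|f\|_\infty^{q-2},\qquad q\ge2. \tag{3.4}
$$
Consider a nonrandom family of functions whose log-cardinality is $\tilde O(H)$, where $H\ge1$. By Bernstein's inequality, w.o.p. every member satisfies
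$$
|\xi(f)|+|\nu(f)|\preceq\|f\|\sqrt H+\|f\|_\infty H/\sqrt n. \tag{3.5}
$$

Call $\Gamma$ *discrete* if all knots are multiples of $n^{-100}$. In that case $\log\#\Gamma\preceq J$, and only polynomially many different B-splines occur.

**Lemma 3.1.** *Let $\Gamma$ be discrete. W.o.p., the following hold for all $\gamma\in\Gamma$, $u\in\mathcal U$ and $g\in\mathbb G_\gamma$.*

*(i) As quadratic forms, $\hat G_\gamma^{-1}=(1+\tilde O(N^{-1/2}))G_\gamma^{-1}$. The absolute row sums of $\hat G_\gamma^{-1}$ are $O(N)$.*

*(ii) $\|\hat\eta_\gamma-\bar\eta_\gamma\|_\infty\preceq(N/n)^{1/2}$.*

*(iii) $|\sqrt n\langle g,\hat\eta_\gamma-\bar\eta_\gamma\rangle-\xi(g)|\preceq\|g\|_{L_1}$.*

*(iv) $|T_\gamma(u)-\xi(k_{\gamma u})|\preceq N^{-1/2}$.*

**Proof.** Let $B,B'$ be B-splines of $\mathbb G_\gamma$, and let $g\in\mathbb G_\gamma$ have $\|g\|_\infty\le n$. The function $B(g-\eta)$ involves boundedly many knots and coefficients. Round the coefficients to multiples of $n^{-10}$ and apply (3.5) with $H=1$. W.o.p., uniformly,
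$$
|\xi(B)|+|\nu(BB')|\preceq N^{-1/2},\qquad |\nu(B(g-\eta))|\preceq N^{-1/2}\|g-\eta\|_\infty+n^{-5}.
$$
The banded matrix $\hat G_\gamma-G_\gamma$ thus has entries $\tilde O((nN)^{-1/2})$, and a Neumann series gives (i).

The coefficient vector of $\hat\eta_\gamma-\bar\eta_\gamma$ is
$$
n^{-1/2}\hat G_\gamma^{-1}\big[\xi(\mathbf B_\gamma)+\nu(\mathbf B_\gamma(\eta-\bar\eta_\gamma))\big],
$$
which gives (ii). Hence $\|\hat\eta_\gamma-\eta\|_\infty\preceq N^{-1/2}$. The likelihood equations now give
$$
\sqrt n\langle B,\hat\eta_\gamma-\bar\eta_\gamma\rangle-\xi(B)=-\nu(B(\hat\eta_\gamma-\eta))=\tilde O(1/N),
$$
and (iii) follows from (3.1). For (iv), take $g=k_{\gamma u}$ in (iii), and use (i) and $|\xi(k_{\gamma u})|\preceq1$. □

Write
$$
l(g)=M(g-\eta)-\tfrac12A((g-\eta)^2),\qquad L(g)=\sum_il_i(g)=n[\ell(g)-\ell(\eta)],
$$
$$
Q(\gamma)=L(\hat\eta_\gamma)-\operatorname{pen}(\gamma),\qquad \mathcal M(x)=\{\gamma\in\Gamma:Q(\gamma)\ge\sup Q-x\}.
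$$
If some Gram matrix is singular, put $Q\equiv0$.

**Lemma 3.2.** *At the cost of changing $T_{\hat\gamma}$ and the correlations of the Gaussian process in (2.3) by $O(n^{-10})$ w.o.p., we may assume that $\Gamma$ is discrete, that $\hat\gamma\in\mathcal M(2J^{1/4})$, and that*
$$
\sup_{\gamma\in\Gamma}\|\bar\eta_\gamma-\eta\|^2\preceq N/n. \tag{3.6}
$$

**Proof.** A B-spline depends on boundedly many knots, with Lipschitz constant at most $n$. By (3.4) and Kolmogorov's continuity theorem, $M(B)$ is Hölder continuous of exponent $1/2$ in these knots, with a constant whose $L_q(P)$ norm is $O(n)$ for every $q$. W.o.p. this constant is at most $n^2$ for all $n$ realizations.

Round all knots to multiples of $n^{-100}$. W.o.p. the entries of the likelihood equations change by $O(n^{-48})$. By Lemma 3.1(i) for the rounded collection, all the original Gram matrices are then nonsingular. Also $\bar\eta_\gamma$, $L(\hat\eta_\gamma)$, $T_\gamma$ and the correlations change by $O(n^{-10})$. Give each rounded configuration the infimum of the penalties of its preimages. The hypotheses are preserved, and w.o.p. the rounded $\hat\gamma$ lies in $\mathcal M(2J^{1/4})$.

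Now put $r_\gamma=\bar\eta_\gamma-\eta$. By Lemma 3.1(ii), $0\le L(\hat\eta_\gamma)-L(\bar\eta_\gamma)\preceq N$. Apply (3.5) with $H=J$ to the functions $r_\gamma$ and $r_\gamma^2$. W.o.p.,
$$
Q(\gamma)=-\tfrac n2\|r_\gamma\|^2+\tilde O\big(\sqrt{nJ}\,\|r_\gamma\|+N\big),\qquad\gamma\in\Gamma.
$$
Condition 2.1 then gives $n\|r_{\hat\gamma}\|^2\le\lambda N$ w.o.p. Restrict $\Gamma$ to the nonrandom subset on which this inequality holds. On the exceptional event, redefine $\hat\gamma$ to be a maximizer over that subset. □

We make these reductions from now on.

### 3.3. A coupling that shifts the likelihood

Let $P$ also denote the law of one realization $\omega$, and write $S=(\omega_1,\dots,\omega_n)$. Given a function $\theta$ with $\|\theta\|_\infty\preceq N^{1/2}$, put
$$
a=\max(1,\|\theta\|),\qquad M^\circ=M(\theta)\,1\{|M(\theta)|\le\|\theta\|_\infty\log n\},\qquad \psi=\frac{M^\circ-EM^\circ}{\sqrt n}.
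$$
Then $|\psi|\preceq(N/n)^{1/2}$ and $E\psi^2\le\|\theta\|^2/n$. By (3.4), $\sqrt n\psi-M(\theta)$ is negligible in $L_2(P)$.

Let $\alpha^\pm=\max(\pm\psi,0)+a/\sqrt n$. These variables have a common mean $\bar\alpha\asymp a/\sqrt n$, and
$$
\alpha^\pm\preceq(N/n)^{1/2},\qquad E(\alpha^\pm)^2\lesssim a^2/n. \tag{3.7}
$$
Independently for each $i$, replace $\omega_i$ with probability $\alpha^-(\omega_i)$ by a fresh draw from $(\alpha^+/\bar\alpha)P$. The result is a random sample $S'$ from $(1+\psi)P$. Its likelihood ratio with respect to $P^n$ is $\Lambda=\prod_i(1+\psi_i)$.

The construction can be reversed. Given $S'$, the $i$th observation was replaced with probability $\alpha^+(\omega_i')/(1+\psi(\omega_i'))\le2\alpha^+(\omega_i')$, independently over $i$. In that case $\omega_i$ is a fresh draw from $(\alpha^-/\bar\alpha)P$.

We write $L',Q',\xi',\mathcal M'$ and so on for quantities computed from $S'$. For a sufficiently large $\lambda$, let
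$$
\mathcal H=\Big\{g\in\bigcup_\gamma\mathbb G_\gamma:\ \|g-\eta\|\le\lambda(N/n)^{1/2},\ \|g-\eta\|_\infty\le\lambda N^{-1/2}\Big\}.
$$

**Lemma 3.3.** *(i) Let $g$ be a function of $S$ alone or of $S'$ alone. W.o.p., if $g\in\mathcal H$ then*
$$
L'(g)-L(g)=\sqrt n\langle\theta,g-\eta\rangle+\tilde O(a).
$$

*(ii) If $h$ is nonrandom, $\|h\|\le1$ and $\|h\|_\infty\le n^{3/8}$, then w.o.p.*
$$
\xi'(h)-\xi(h)=\langle\theta,h\rangle+\tilde O(n^{-1/8}).
$$

*(iii) If $\|\theta\|^2\lesssim\log n$, then w.o.p.*
$$
\log\Lambda=\xi(\theta)-\|\theta\|^2/2+\tilde O(n^{-1/4}),
$$
*and every property that holds w.o.p. for $S$ holds w.o.p. for $S'$.*

Part (i) is not asserted uniformly over $\mathcal H$. Only conditional moments need to be controlled uniformly, and this is what allows $N$ to be as large as $n^{1/2}$.

**Proof.** (i) Round the coefficients of $g$ to multiples of $n^{-10}$. W.o.p. this changes both sides by $o(1)$, so we may suppose that $\log\#\mathcal H\preceq N$. For fixed $g\in\mathcal H$, (3.4) gives
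$$
(E|l(g)|^q)^{1/q}\preceq(q/N)^{1/2},\qquad El(g)^4+E[A((g-\eta)^2)^2]\preceq1/n, \tag{3.8}
$$
uniformly in $q\ge2$. The law of $\omega_i'$ has density at most 2. By the first bound and a union bound, w.o.p. all the $l_i(g)$ and $l_i'(g)$, $g\in\mathcal H$, lie in $[-\lambda,\lambda]$ for a suitable $\lambda$. We may therefore truncate $l(g)$ at that level, with negligible effect on expectations.

Put $\delta_i(g)=l_i'(g)-l_i(g)$. By (3.7), (3.8) and the Cauchy–Schwarz inequality,
$$
nE\delta_i(g)=nE[\psi\, l(g)]=\sqrt n\langle\theta,g-\eta\rangle+\tilde O(a),
$$
$$
nE\delta_i(g)^2\le2nE[(\alpha^++\alpha^-)l(g)^2]\preceq a.
$$

For $r=1,2$, let $\mu_{ri}(g)=E[\delta_i(g)^r\mid\omega_i]$. Since $\alpha^+/\bar\alpha\le n$, Hölder's inequality with exponent $\log n$ shows that $l(g)$ has $r$th absolute moment $\tilde O(N^{-r/2})$ under the replacement law. Hence
$$
|\mu_{ri}(g)|\lesssim\alpha^-(\omega_i)\big(|l_i(g)|+\lambda N^{-1/2}\big)^r .
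$$
The same form of Hölder's inequality, with (3.7) and (3.8), gives for every integer $q\ge2$
$$
E|\mu_{ri}(g)|^q\le q!\,\frac{\lambda a^2}{nN}\Big(\frac{\lambda}{\sqrt n}\Big)^{q-2}.
$$
By Bernstein's inequality and a union bound over $\mathcal H$, w.o.p.
$$
\max_{g\in\mathcal H}\Big|\sum_i\mu_{ri}(g)-nE\delta_1(g)^r\Big|\preceq a+N/\sqrt n\lesssim a .
$$

Condition on a sample $S$ with this property, and let $g=g(S)$. The $\delta_i(g)$ are now independent and bounded by $\lambda$. Their sum has mean $\sqrt n\langle\theta,g-\eta\rangle+\tilde O(a)$ and variance $\tilde O(a)$. Another application of Bernstein's inequality proves the claim.

For $g=g(S')$, condition on the $\omega_i'$ and use the reversed construction. This exchanges $\alpha^+$ and $\alpha^-$ and changes the bounds only by constant factors.

(ii) The difference is a sum of independent terms, with mean $\langle\theta,h\rangle$ up to a negligible error. Its variance is at most $2E[(\alpha^++\alpha^-)M(h)^2]\preceq n^{-1/4}$. W.o.p. each term is $\tilde O(n^{-1/8})$. Truncate and apply Bernstein's inequality.

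(iii) W.o.p. $\sum\psi_i-\xi(\theta)$ is negligible and, by Bernstein's inequality, $\sum\psi_i^2=\|\theta\|^2+\tilde O(n^{-1/4})$. Expanding the logarithm gives the first claim. The second follows from the Cauchy–Schwarz inequality, since $E\Lambda^2\le e^{\|\theta\|^2}\le n^C$. □

Define the shifted criterion
$$
Q_\theta(\gamma)=\max_{g\in\mathbb G_\gamma}\,[L(g)+\sqrt n\langle\theta,g-\eta\rangle]-\operatorname{pen}(\gamma).
$$
The maximum is attained at $\hat\eta_\gamma+n^{-1/2}\mathbf B_\gamma^T\hat G_\gamma^{-1}\langle\mathbf B_\gamma,\theta\rangle$. By Lemma 3.1 and (3.6), w.o.p. this function lies in $\mathcal H$ for every $\gamma$, and
$$
Q_\theta(\gamma)=Q(\gamma)+\sqrt n\langle\theta,\hat\eta_\gamma-\eta\rangle+\tfrac12\|\Pi_\gamma\theta\|^2\big(1+\tilde O(N^{-1/2})\big). \tag{3.9}
$$
Let $\gamma$ be a function of $S$, and let $\gamma'$ be a function of $S'$. Apply Lemma 3.3(i) to the maximizer above and to $\hat\eta'_{\gamma'}$. W.o.p., provided $S'$ satisfies the conclusions of Lemma 3.1,
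$$
Q'(\gamma)\ge Q_\theta(\gamma)-\lambda a,\qquad Q'(\gamma')\le Q_\theta(\gamma')+\lambda a. \tag{3.10}
$$

Call $\theta$ *local* if it is supported in $\mathcal V$ and satisfies $\|\theta\|_\infty\preceq N^{1/2}$, $\|\theta\|_{L_1}\preceq N^{-1/2}$ and $\|\theta\|^2\lesssim\log n$.

**Lemma 3.4.** *Let $\theta$ be local and let $\gamma'\in\mathcal M'(x)$ be a function of $S'$. Then w.o.p. $\gamma'\in\mathcal M(x+\lambda)$.*

**Proof.** By (3.9), Condition 2.2 and Lemma 3.1(ii), $\max_\gamma|Q_\theta-Q|\preceq1$ w.o.p. By Lemma 3.3(iii) we may use (3.10), with $\gamma$ a maximizer of $Q$. This gives
$$
Q(\gamma')\ge Q'(\gamma')-\lambda\ge Q'(\gamma)-x-\lambda\ge Q(\gamma)-x-2\lambda. \qquad\square
$$

## 4. Proofs of the main results

Put $D=J^{d-1}$ and $\Delta=D^{5/16}$. Since $d\ge2$, we have $D\ge J$. For a real function of $\gamma$, let $\operatorname{osc}$ denote its maximum minus its minimum over $\mathcal M(2\Delta)$.

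### 4.1. Near maximizers have nearly the same kernel

Let $\Pi^l_\gamma$ be the unweighted $L_2[0,1]$ projection onto the splines in the $l$th variable.

**Lemma 4.1.** *Let $u\in\mathcal V_0$. Let $v$ be a nonrandom function on $[0,1]$, supported within $2(\log n)^2/J$ of $u_l$, with $\|v\|_{L_2}\le1$ and $\|v\|_\infty^2\le J^{9/8}$. Put $\phi(\gamma)=\|\Pi_\gamma^lv\|_{L_2}^2$. Then*
$$
E\operatorname{osc}\phi\preceq J^{-1/48}.
$$

**Proof.** Take $l=1$ and fix $s$ with $1\le s\le\Delta J^{1/24}$. We construct a perturbation that barely changes the law of the sample but adds $s\phi$ to $Q$, up to an error $\tilde O(\Delta)$.

*Step 1: the perturbation.* Let $I$ consist of the points of $[0,1]$ within $3(\log n)^2/J$ of $u_1$. Choose a cube $\mathcal C\subset[0,1]^{d-1}$ of fixed size such that $\Sigma=I\times\mathcal C\subset\mathcal V$. Put $w_0=w(u_1,\cdot)$ and $r_\gamma=\bar\eta_\gamma-\eta$. By Condition 2.2,
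$$
\sup_\Sigma|w-w_0|\preceq J^{-1/2},\qquad \sqrt n\,\|r_\gamma1_\Sigma\|\preceq\sqrt D. \tag{4.1}
$$

In the middle half of $\mathcal C$, place $r\asymp D^{3/4}$ disjointly supported copies $e_1,\dots,e_r$ of a fixed smooth bump, rescaled to width of order $J^{-3/4}$. Normalize them by $\int e_j^2w_0=1$. Let $\epsilon_j$ be independent random signs, independent of $S$, and set
$$
\beta=(2s/r)^{1/2},\qquad e^*=\beta\sum_j\epsilon_je_j,\qquad \theta=v\otimes e^*.
$$
Then $\|\theta\|^2\lesssim s$ and $\|\theta\|_\infty^2\lesssim sJ^{9/8}\le N$. Also
$$
s/\sqrt r\lesssim J^{1/24}D^{-1/16}\le J^{-1/48},\qquad \beta\sqrt D\lesssim\Delta,\qquad \sqrt s\le\Delta .
$$

Given the signs, construct $S'$ as in Section 3.3. Let $\tilde\theta$ be an independent copy of $\theta$. The second moment of the likelihood ratio of the unconditional law of $S'$ is
$$
E_{\theta,\tilde\theta}\,(1+E\psi_\theta\psi_{\tilde\theta})^n\le E\exp(\langle\theta,\tilde\theta\rangle+n^{-5})\le\exp(C\beta^4r+n^{-5}).
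$$
Since $\beta^4r=4s^2/r$, the laws of $S$ and $S'$ are at total variation distance $O(J^{-1/48})$. The bounded second moment also shows that Lemma 3.1 holds w.o.p. for $S'$. Thus (3.10) is available, with $a\lesssim\Delta$.

*Step 2: separating the first variable.* Put two configurations in the same *class* if they have the same B-splines in the first variable among those supported in $I$. These B-splines are determined by $\tilde O(1)$ discrete knots, so the logarithm of the number of classes is $\tilde O(1)$.

Let $\tilde v$ be the unweighted projection of $v$ onto their span. It depends only on the class, and $\|\tilde v\|_\infty\lesssim J^{1/2}$. By the exponential decay of the inverse Gram matrix, $\|\Pi_\gamma^1v-\tilde v\|_{L_2}$ is negligible.

Let $e$ be in the span of the $e_j$. A local quasi-interpolant that reproduces linear functions (Schumaker, 1981, Chapter 12) gives a spline $e^\gamma$ in the last $d-1$ variables, supported in $\mathcal C$, with
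$$
\|e-e^\gamma\|_{L_2}\lesssim J^{-2}(J^{3/4})^2\|e\|_{L_2}=J^{-1/2}\|e\|_{L_2},\qquad \tilde v\otimes e^\gamma\in\mathbb G_\gamma. \tag{4.2}
$$
The weight $w_0$ does not depend on the first variable. Hence, for $g\in\mathbb G_\gamma$,
$$
\langle(v-\tilde v)\otimes e,g\rangle=\int_\Sigma[(v-\tilde v)\otimes e]\,g\,(w-w_0) \tag{4.3}
$$
up to a negligible multiple of $\|e\|_{L_2}\|g\|$.

It follows from (4.1)–(4.3) that
$$
\|\Pi_\gamma\theta-\tilde v\otimes e^*\|\preceq(s/J)^{1/2}. \tag{4.4}
$$
Since $\int(e^*)^2w_0=2s$, the quadratic term in (3.9) is
$$
s\phi(\gamma)+\tilde O(sJ^{-1/2})=s\phi(\gamma)+\tilde O(\Delta).
$$

*Step 3: the linear term in (3.9).* By Lemma 3.1(iii), this term equals
$$
\xi(\Pi_\gamma\theta)+\sqrt n\langle\theta,r_\gamma\rangle+\tilde O(\sqrt s).
$$
Condition on the signs. Apply (3.5) with $H=1$ to the functions $\tilde v\otimes e^*$, and with $H=J$ to the differences in (4.4). All these functions have supremum norm $O(N^{1/2})$. W.o.p.,
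$$
\max_\gamma|\xi(\Pi_\gamma\theta)|\preceq\sqrt s+J(N/n)^{1/2}\lesssim\Delta .
$$

Next, $\sqrt n\langle\theta,r_\gamma\rangle=\beta\sum_j\epsilon_jb_j(\gamma)$, where $b_j(\gamma)=\sqrt n\langle v\otimes e_j,r_\gamma\rangle$. Bessel's inequality and (4.1) give $|b(\gamma)|_2\preceq\sqrt D$. We claim that, for $\gamma$ and $\tilde\gamma$ in the same class,
$$
|b(\gamma)-b(\tilde\gamma)|_2\preceq(D/J)^{1/2}. \tag{4.5}
$$

To prove this, let $e$ be a combination of the $e_j$ with a unit coefficient vector. Since $r_\gamma\perp\mathbb G_\gamma$, (4.2) gives
$$
|\langle\tilde v\otimes e,r_\gamma\rangle|\lesssim J^{-1/2}\|r_\gamma1_\Sigma\|,
$$
and likewise for $\tilde\gamma$. Apply (4.3) to $\bar\eta_\gamma$ and to $\bar\eta_{\tilde\gamma}$, and subtract. Up to a negligible error,
$$
|\langle(v-\tilde v)\otimes e,r_\gamma-r_{\tilde\gamma}\rangle|\preceq J^{-1/2}\|(r_\gamma-r_{\tilde\gamma})1_\Sigma\|.
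$$
Together with (4.1), these bounds prove (4.5).

Now apply Hoeffding's inequality to one representative of each class, and then to the differences (4.5), whose log-cardinality is $\tilde O(J)$. W.o.p.,
$$
\max_\gamma\sqrt n\,|\langle\theta,r_\gamma\rangle|\preceq\beta\sqrt D\lesssim\Delta.
$$
We have shown that, w.o.p.,
$$
\max_\gamma|Q_\theta(\gamma)-Q(\gamma)-s\phi(\gamma)|\preceq\Delta. \tag{4.6}
$$

*Step 4: convexity.* The function $\Theta(x)=\max_\gamma[Q(\gamma)+x\phi(\gamma)]$ is convex, with slopes in $[0,1]$. Put $h=\Delta J^{1/48}$ and
$$
\Xi(x)=\Theta(x+h)-2\Theta(x)+\Theta(x-h)\in[0,h].
$$
Use (3.10) with $\gamma$ maximizing $Q+(s+x)\phi$ and $\gamma'$ maximizing $Q'+x\phi$. With (4.6), this shows that w.o.p.
$$
\Theta'(x)=\Theta(s+x)+\tilde O(\Delta),\qquad x=0,\pm h,
$$
where $\Theta'$ is computed from $S'$. The total variation bound of Step 1 therefore gives
$$
E\Xi(0)\le E\Xi(s)+\lambda\Delta+ChJ^{-1/48}.
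$$
Average this over $s=h,2h,\dots,kh$, where $k=\lfloor J^{1/48}\rfloor$. The sum $\sum_{j\le k}\Xi(jh)$ telescopes and is at most $h$. Hence $E\Xi(0)\preceq\Delta$.

Finally, evaluate the maxima defining $\Theta(h)$ and $\Theta(-h)$ at the members of $\mathcal M(2\Delta)$ with the largest and smallest $\phi$. This gives $\Xi(0)\ge h\operatorname{osc}\phi-4\Delta$, and the lemma follows. □

Put $\kappa=1/(200(d+2))$. Call a cell *$x$-unstable* if it contains a point $u\in\mathcal V_0$ such that $\|k_{\gamma u}-k_{\tilde\gamma u}\|>J^{-\kappa}$ for some $\gamma,\tilde\gamma\in\mathcal M(x)$.

**Lemma 4.2.** *Each cell is $2\Delta$-unstable with probability at most $J^{-\kappa}$.*

**Proof.** Fix $u\in\mathcal V_0$. The kernel $K_\gamma^l$ of $\Pi_\gamma^l$ satisfies the univariate form of (3.2) and has Lipschitz constant $O(J^2)$. Let $|x-u_l|\le(\log n)^2/J$. Let $v_1$ and $v_2$ be the $L_2$-normalized indicators of intervals of length $\epsilon/J$ containing $u_l$ and $x$, where $\epsilon=J^{-1/96}$. By polarization,
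$$
\Big\|\Pi_\gamma^l\frac{v_1+v_2}2\Big\|_{L_2}^2-\Big\|\Pi_\gamma^l\frac{v_1-v_2}2\Big\|_{L_2}^2=\frac\epsilon JK_\gamma^l(u_l,x)+O(\epsilon^2).
$$
Lemma 4.1 gives $E\operatorname{osc}[J^{-1}K_\gamma^l(u_l,x)]\preceq J^{-1/96}$. This oscillation is bounded, so its second moment satisfies the same bound. Integrate over $x$; the range that we excluded contributes negligibly. The $L_2$ diameter of $\{J^{-1/2}K_\gamma^l(u_l,\cdot):\gamma\in\mathcal M(2\Delta)\}$ thus has expectation $\tilde O(J^{-1/192})$.

Put $K^0=w(u)^{-1}\bigotimes_lK_\gamma^l(u_l,\cdot)\in\mathbb G_\gamma$. For $g\in\mathbb G_\gamma$,
$$
\langle K^0-K_\gamma(u,\cdot),g\rangle=\int K^0g\,(w-w(u)).
$$
The Hölder continuity of $w$ and the decay of $K^0$ give $\|K^0-K_\gamma(u,\cdot)\|\lesssim(N/J)^{1/2}$. Since $\|K_\gamma(u,\cdot)\|\asymp N^{1/2}$, the diameter of $\{k_{\gamma u}:\gamma\in\mathcal M(2\Delta)\}$ also has expectation $\tilde O(J^{-1/192})$.

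This diameter is Lipschitz in $u$ with constant $O(J)$. Apply Markov's inequality on a net of $O(J^{d\kappa})$ points in the intersection of the cell with $\mathcal V_0$. The probability in question is $\tilde O(J^{(d+1)\kappa-1/192})$, which is at most $J^{-\kappa}$. □

### 4.2. Proof of Theorem 2.1

In this proof, *unstable* means $\Delta$-unstable. Put $t=J^{-\kappa/8}$, and choose $\varepsilon$ with $1/\varepsilon$ an integer and $\varepsilon^{d+3}\asymp J^{-\kappa/16}$.

*Step 1: finitely many coordinates.* Let $\mathcal A_0\subset\mathcal A$ be an $n^{-10}$-net of polynomial size. Let $i$ run over the pairs $(u,\pm)$ with $u\in\mathcal A_0$; for the one-sided statement, use only the plus sign. From now on we consider only the cells that meet $\mathcal A_0$, and we let $R$ be their number.

Partition $\mathcal U$ into small cubes of side $\varepsilon/J$. Let $h_j$ be their indicators, normalized so that $\|h_j\|=1$. The *neighborhood* of a cell consists of the small cubes within $(\log n)^2/J$ of it. Retain only cubes that belong to some neighborhood; these lie in $\mathcal V$.

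For $i=(u,\pm)$, put $c_{\gamma ij}=\pm\langle k_{\gamma u},h_j\rangle$ if cube $j$ is in the neighborhood of the cell of $u$, and $c_{\gamma ij}=0$ otherwise. Write $c_{\gamma i}=(c_{\gamma ij})_j$ and $\boldsymbol\xi=(\xi_j)$, where $\xi_j=\xi(h_j)$. Let $\boldsymbol\zeta$ be a standard normal vector of the same dimension, independent of everything else.

The function $\sum_jc_{\gamma ij}h_j$ is within $O(\varepsilon)$ of $\pm k_{\gamma u}$ in norm. Apply (3.5) to the difference between each B-spline and its projection onto the step functions. By Lemma 3.1(iv) and the decay of the coefficients of $k_{\gamma u}$, w.o.p.
$$
\max_{\gamma,i}\,|{\pm T_\gamma(u)}-c_{\gamma i}\cdot\boldsymbol\xi|\preceq\varepsilon. \tag{4.7}
$$
Next use (3.3) with $\epsilon=n^{-10}$, together with (3.5) and the normal tail bound. W.o.p., any two vectors $c,\tilde c$ of the form $c_{\gamma i}$ satisfy
$$
|(c-\tilde c)\cdot\boldsymbol\xi|+|(c-\tilde c)\cdot\boldsymbol\zeta|\preceq|c-\tilde c|_2+N^{-1/2}. \tag{4.8}
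$$

We use two facts about centered Gaussian vectors of dimension at most $n^C$ with variances bounded away from zero and infinity.

- The distribution function of the maximum has Lipschitz constant $O(\sqrt{\log n})$. This is Nazarov's inequality (Chernozhukov et al., 2017, Lemma A.1).
- If two covariance matrices differ entrywise by $O(\varepsilon)$, the distribution functions of the maxima differ uniformly by $\tilde O(\varepsilon^{1/3})$ (Chernozhukov et al., 2015, Theorem 2).

Let $F_\gamma$ be the distribution function of $\max_ic_{\gamma i}\cdot\boldsymbol\zeta$. By Lemma 3.1(i), w.o.p. the covariances of this vector are within $O(\varepsilon)$ of those of the signed process in (2.3). The changes made in Lemma 3.2 are absorbed in this error. Passing from $\mathcal A$ to $\mathcal A_0$ changes both that supremum and the supremum of $T_\gamma$ by at most $n^{-5}$ w.o.p. Therefore, w.o.p.,
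$$
\sup_{\gamma,x}|\hat F_\gamma(x)-F_\gamma(x)|\preceq\varepsilon^{1/3}. \tag{4.9}
$$

By (4.7) and (4.9), it suffices to prove that
$$
Ef\big(F_{\hat\gamma}(\max_ic_{\hat\gamma i}\cdot\boldsymbol\xi)\big)-Ef\big(F_{\hat\gamma}(\max_ic_{\hat\gamma i}\cdot\boldsymbol\zeta)\big)\to0 \tag{4.10}
$$
for every Lipschitz function $f$ on $[0,1]$ that vanishes near zero. Indeed, the second expectation equals $\int_0^1f$, because $\boldsymbol\zeta$ is independent of $\hat\gamma$.

*Step 2: large errors occur only in stable cells.* Put $x_0=(2\log R)^{1/2}-(\log n)^{1/4}$. We first show that
$$
\max_\gamma F_\gamma(x_0+1)\to0. \tag{4.11}
$$
There are $\lceil R/\lambda\rceil$ cells with disjoint neighborhoods, so
$$
F_\gamma(x_0+1)\le\Phi(x_0+2)^{\lceil R/\lambda\rceil}.
$$
If $(2\log R)^{1/2}\le\frac12(\log n)^{1/4}$, then $\Phi(x_0+2)\to0$. Otherwise $R[1-\Phi(x_0+2)]\ge\exp(c\sqrt{\log n})$, which exceeds every power of $\log n$. This proves (4.11).

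Fix $\vartheta\in[0,\pi/2]$ and put $y=\boldsymbol\xi\cos\vartheta+\boldsymbol\zeta\sin\vartheta$. Call a cell *high* if $c_{\gamma i}\cdot y>x_0-1$ for some $\gamma\in\Gamma$ and some $i$ belonging to the cell. Let $R^*$ be the number of high cells. We claim that, uniformly in $\vartheta$ and in the cell,
$$
P(\text{high})\le\frac{n^{o(1)}}R,\qquad P(\text{high and unstable})\le\frac{n^{o(1)}J^{-\kappa}}R,\qquad E(R^*)^2\le n^{o(1)}. \tag{4.12}
$$

Put $x=\max(x_0-2,0)$, so that $e^{-x^2/2}\le n^{o(1)}/R$. If $x=0$, then $R=n^{o(1)}$ and (4.12) follows from Lemma 4.2. Suppose $x>0$. Use (3.3) with $\epsilon$ a sufficiently large negative power of $\log n$, and then (4.8). W.o.p., if the cell is high then $c\cdot y>x$ for one of $n^{o(1)}$ nonrandom vectors $c$ of the form $c_{\gamma i}$.

For such a vector, $\theta=x\cos\vartheta\sum_jc_jh_j$ is local, and
$$
1\{c\cdot y>x\}\le\exp\big(\xi(\theta)+x\sin\vartheta\;c\cdot\boldsymbol\zeta-x^2\big).
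$$
By Lemma 3.3(iii), $e^{\xi(\theta)}\le2\Lambda\exp(\frac12x^2\cos^2\vartheta)$ w.o.p. Integrating out $\boldsymbol\zeta$, we obtain for any set $\mathcal E$ of samples
$$
P(S\in\mathcal E,\ c\cdot y>x)\le2e^{-x^2/2}P(S'\in\mathcal E)+\text{negligible}.
$$
Taking $\mathcal E$ to be the whole sample space gives the first claim.

For the second, let $\mathcal E$ be the event that the cell is unstable. If $S'\in\mathcal E$, this is witnessed by two configurations that can be chosen as functions of $S'$. By Lemma 3.4, w.o.p. both lie in $\mathcal M(2\Delta)$. Hence $P(S'\in\mathcal E)\le2J^{-\kappa}$ by Lemma 4.2.

For two cells with disjoint neighborhoods, the vectors $c$ and $\tilde c$ are orthogonal. The same argument applied to $c+\tilde c$ bounds the probability that both cells are high by $n^{o(1)}/R^2$. Each neighborhood meets only $\tilde O(1)$ others, so the third claim follows.

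Let $\Omega$ be the event that no high cell is unstable and that at most $RJ^{-\kappa/2}$ cells are unstable. By (4.12), Lemma 4.2 and Markov's inequality,
$$
P(\Omega^c)\le2J^{-\kappa/2}. \tag{4.13}
$$
On $\Omega$ the reference distribution is also stable:
$$
\sup_{x\ge x_0}|F_\gamma(x)-F_{\tilde\gamma}(x)|\le n^{o(1)}J^{-\kappa/2},\qquad\gamma,\tilde\gamma\in\mathcal M(\Delta). \tag{4.14}
$$
To see this, compute both maxima from one fresh standard normal vector. By the first bound in (4.12) with $\vartheta=\pi/2$, the probability that either process exceeds $x_0$ on an unstable cell is at most $n^{o(1)}J^{-\kappa/2}$. On the other cells the two processes differ by $\tilde O(J^{-\kappa})$ w.o.p. Nazarov's inequality now gives (4.14).

*Step 3: smoothing.* Let $f_\gamma$ be the convolution of $f\circ F_\gamma$ with a fixed smooth density rescaled to have support $[-\varepsilon,\varepsilon]$. By (4.11), $f_\gamma$ vanishes on $(-\infty,x_0+\frac12]$. Define
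$$
H_\gamma(z)=f_\gamma\Big(\varepsilon\log\sum_ie^{z_i/\varepsilon}\Big),\qquad \Psi_\gamma(y)=H_\gamma\big((c_{\gamma i}\cdot y)_i\big).
$$
Then $\Psi_\gamma(y)=f(F_\gamma(\max_ic_{\gamma i}\cdot y))+\tilde O(\varepsilon)$. Direct differentiation gives two further properties.

(a) For $r=1,2,3$, the absolute values of the $r$th order partial derivatives of $H_\gamma$ have sum $O(\varepsilon^{-r})$.

(b) Any such derivative involving a coordinate with $z_i\le x_0$ is negligible. Indeed, either $f_\gamma$ and its derivatives vanish at the argument in question, or the weight $e^{z_i/\varepsilon}/\sum_{i'}e^{z_{i'}/\varepsilon}$ is at most $e^{-1/(2\varepsilon)}$.

Gaussian integration by parts in $\boldsymbol\zeta$ gives
$$
\frac d{d\vartheta}E\Psi_{\hat\gamma}(y)=-\sin\vartheta\sum_jE\big[\xi_j\,\partial_j\Psi_{\hat\gamma}(y)-\cos\vartheta\;\partial_j^2\Psi_{\hat\gamma}(y)\big]. \tag{4.15}
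$$
It remains to show that this sum tends to zero uniformly in $\vartheta$.

*Step 4: integration by parts after selection.* Fix $j$ and construct $S'$ from $\theta=th_j$. This function is local, since $t\varepsilon^{-d/2}\le1$. Let $\hat\gamma'$ and $y'$ be computed from $S'$, with the same $\boldsymbol\zeta$. Then
$$
E[\Lambda\,\partial_j\Psi_{\hat\gamma}(y)]=E[\partial_j\Psi_{\hat\gamma'}(y')]. \tag{4.16}
$$
Let $y''$ be $y$ with $t\cos\vartheta$ added to its $j$th coordinate. By Lemmas 3.3 and 3.4, w.o.p.
$$
\Lambda=1+t\xi_j+\tilde O(t^2),\qquad |y'-y''|_\infty\preceq J^{-1/2},\qquad \hat\gamma,\hat\gamma'\in\mathcal M(\Delta).
$$
Since $|c_{\gamma i}|_1\preceq\varepsilon^{-d/2}$, we have $|c_{\gamma i}\cdot(y'-y'')|\le J^{-\kappa}$ for all $\gamma$ and $i$. In particular, the coordinates belonging to cells that are not high stay below $x_0$ at $y$, $y'$ and $y''$, for every $\gamma$.

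We pass from $\partial_j\Psi_{\hat\gamma'}(y')$ to $\partial_j\Psi_{\hat\gamma}(y)$ in three moves.

First, replacing $y'$ by $y''$ costs $O(\varepsilon^{-2}J^{-\kappa})$, by (a).

Second, replace $\hat\gamma'$ by $\hat\gamma$ in
$$
\partial_j\Psi_\gamma(y'')=\sum_ic_{\gamma ij}\,\partial_iH_\gamma\big((c_{\gamma i'}\cdot y'')_{i'}\big).
$$
Suppose $\Omega$ occurs. The unstable cells are then not high, so by (b) their coordinates have negligible effect. On the other cells, $c_{\gamma ij}$ changes by at most $J^{-\kappa}$, and $c_{\gamma i}\cdot y''$ changes by $\tilde O(J^{-\kappa})$ because of (4.8). By (4.11) and (4.14), the derivative of $f_\gamma$ changes by at most $n^{o(1)}\varepsilon^{-1}J^{-\kappa/2}$. The total cost on $\Omega$ is therefore at most $n^{o(1)}\varepsilon^{-2}J^{-\kappa/2}$. Off $\Omega$ the cost is $O(\varepsilon^{-1})$.

Third, Taylor's formula gives
$$
\partial_j\Psi_{\hat\gamma}(y'')=\partial_j\Psi_{\hat\gamma}(y)+t\cos\vartheta\;\partial_j^2\Psi_{\hat\gamma}(y)+O(t^2\varepsilon^{-3}).
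$$

Let $I_j$ be the indicator that cube $j$ lies in the neighborhood of a high cell. If $I_j=0$, all the derivatives of $\Psi$ above are negligible by (b). The exceptional events also contribute negligibly, by (a) and the Cauchy–Schwarz inequality. Substitute in (4.16) and divide by $t$. Up to a negligible error, the $j$th summand in (4.15) is bounded in absolute value by
$$
n^{o(1)}\varepsilon^{-3}E\Big[I_j\Big(t+\frac{J^{-\kappa/2}+1_{\Omega^c}}t\Big)\Big].
$$

Now $\sum_jI_j\preceq\varepsilon^{-d}R^*$. By (4.12), (4.13) and the Cauchy–Schwarz inequality, $E[R^*1_{\Omega^c}]\le n^{o(1)}J^{-\kappa/4}$. The sum in (4.15) is thus bounded in absolute value by
$$
n^{o(1)}\varepsilon^{-d-3}\big(t+J^{-\kappa/4}/t\big)=n^{o(1)}J^{-\kappa/16}.
$$
This tends to zero because $J$ grows at least as fast as a power of $n$. Integrating over $\vartheta$ proves (4.10).

The last assertion of the theorem is the one-sided case with $\mathcal A_n=\{u_n\}$, for an arbitrary sequence $u_n\in\mathcal V_0$. In that case $\hat F_\gamma=\Phi$. □

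### 4.3. Proof of Corollary 2.1

By (4.9), w.o.p. $\hat F_{\hat\gamma}$ is uniformly within $o(1)$ of a distribution function with Lipschitz constant $O(\sqrt{\log n})$. Hence $\hat F_{\hat\gamma}(\hat q)=1-\alpha+o_P(1)$, and the first statement follows from Theorem 2.1.

By (3.2) and Lemma 3.1(i), $s_\gamma(u)\asymp(N/n)^{1/2}$ uniformly, w.o.p. Under (2.4), centering at $\eta$ changes the supremum of the studentized error by $o((\log n)^{-1/2})$. It therefore changes the value of $\hat F_{\hat\gamma}$ by $o_P(1)$, which proves the second statement. □

## Appendix A. Proof of Proposition 2.1

(i) Take $d=1$, $U(t)=t$, $\tau=1$, $\sigma=Z=1$ and $\eta=0$. Then $\xi$ is Gaussian white noise and $T_\gamma(u)=\xi(k_{\gamma u})$. Let $\mathbb G_0$ be the space with interior knots $j/J$. Let $\Gamma$ consist of the two configurations obtained by adding one of the knots
$$
x_\pm=\big(\lfloor J/2\rfloor+\tfrac12\pm\tfrac16\big)/J.
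$$
Write the two spaces as orthogonal sums $\mathbb G_\pm=\mathbb G_0\oplus\mathbb Re_\pm$, with $\|e_\pm\|=1$, and put $\varrho=\langle e_+,e_-\rangle$.

Take a B-spline of $\mathbb G_+$ having $x_+$ as a knot, normalized to have norm one. Its $(m-1)$st derivative has a jump of order $J^{m-1/2}$ at $x_+$. Its coefficient on $e_+$ is at most one in absolute value, so the jump for $e_+$ is at least as large.

Let $I$ be the interval of radius $1/(6J)$ about $x_+$. By scaling, the $L_2(I)$ distance from $e_+$ to the polynomials of degree less than $m$ is bounded away from zero. Since $e_-$ is such a polynomial on $I$, we get $1-\varrho^2\gtrsim1$. We also get a point $u=u_n\in I$ with $e_+(u)^2\gtrsim J$.

Put $a_\pm=e_\pm(u)/K_\pm(u,u)^{1/2}$, so that $a_+^2\gtrsim1$, and put $z_\pm=\xi(e_\pm)$. Then
$$
T_\pm(u)=(1-a_\pm^2)^{1/2}z_0+a_\pm z_\pm,
$$
where $z_0$ is standard normal and independent of $(z_+,z_-)$. Maximum likelihood selects the larger of $z_+^2$ and $z_-^2$. This pair is exchangeable, and
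$$
E\max(z_+^2,z_-^2)=1+(2/\pi)(1-\varrho^2)^{1/2}.
$$
Consequently,
$$
ET_{\hat\gamma}(u)^2=1+\pi^{-1}(a_+^2+a_-^2)(1-\varrho^2)^{1/2}\ge1+c .
$$
The fourth moments are bounded, so $|T_{\hat\gamma}(u)|$ does not converge in distribution to the absolute value of a standard normal variable.

(ii) Add a covariate that is constant in time, uniform on $[0,1]$ and independent of $W$, with fixed equally spaced knots. Take $J\asymp n^{1/5}$ and evaluate at $(u_n,\frac12)$. By Lemma 3.1(iv), (3.4) and Lyapunov's theorem, every subsequential limit of $(T_+,T_-)$ is bivariate normal with unit variances. The correlation of $\xi(k_+)$ and $\xi(k_-)$ has absolute value
$$
\big|(1-a_+^2)^{1/2}(1-a_-^2)^{1/2}+a_+a_-\varrho\big|\le[1-a_+^2(1-\varrho^2)]^{1/2}\le1-c .
$$
For the rule that selects the larger of $|T_+|$ and $|T_-|$, every subsequential limit of $|T_{\hat\gamma}|$ is therefore stochastically strictly larger than the absolute value of a standard normal variable. □

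## References

Aizenman, M., Wehr, J., 1990. Rounding effects of quenched randomness on first-order phase transitions. Comm. Math. Phys. 130, 489–528.

Belloni, A., Fang, E.X., Shen, S., 2024. Anti-concentration inequalities for the difference of maxima of Gaussian random vectors. arXiv:2408.13348.

Berk, R., Brown, L., Buja, A., Zhang, K., Zhao, L., 2013. Valid post-selection inference. Ann. Statist. 41, 802–837.

Cattaneo, M.D., Farrell, M.H., Feng, Y., 2020. Large sample properties of partitioning-based series estimators. Ann. Statist. 48, 1718–1741.

Cattaneo, M.D., Feng, Y., Shigida, B., 2024. Uniform estimation and inference for nonparametric partitioning-based M-estimators. arXiv:2409.05715.

Chatterjee, S., 2019. A general method for lower bounds on fluctuations of random variables. Ann. Probab. 47, 2140–2171.

Chernozhukov, V., Chetverikov, D., Kato, K., 2013. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. Ann. Statist. 41, 2786–2819.

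Chernozhukov, V., Chetverikov, D., Kato, K., 2015. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. Probab. Theory Related Fields 162, 47–70.

Chernozhukov, V., Chetverikov, D., Kato, K., 2017. Central limit theorems and bootstrap in high dimensions. Ann. Probab. 45, 2309–2352.

Davis, B., 1976. On the $L^p$ norms of stochastic integrals and other martingales. Duke Math. J. 43, 697–704.

Demko, S., Moss, W.F., Smith, P.W., 1984. Decay rates for inverses of band matrices. Math. Comp. 43, 491–499.

Huang, J.Z., 2003. Local asymptotics for polynomial spline regression. Ann. Statist. 31, 1600–1635.

Ingster, Yu.I., Suslina, I.A., 2003. Nonparametric Goodness-of-Fit Testing Under Gaussian Models. Springer, New York.

Kooperberg, C., Stone, C.J., 2002. Confidence intervals for logspline density estimation. In: Denison, D.D., et al. (Eds.), Nonlinear Estimation and Classification. Springer, New York, pp. 285–296.

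Kooperberg, C., Stone, C.J., 2004. Comparison of parametric and bootstrap approaches to obtaining confidence intervals for logspline density estimation. J. Comput. Graph. Statist. 13, 106–122.

Leeb, H., Pötscher, B.M., 2005. Model selection and inference: facts and fiction. Econometric Theory 21, 21–59.

Leiner, J., Duan, B., Wasserman, L., Ramdas, A., 2021. Data fission: splitting a single data point. arXiv:2112.11079.

Mao, W., Zhao, L.H., 2003. Free-knot polynomial splines with confidence intervals. J. Roy. Statist. Soc. Ser. B 65, 901–919.

Mulmuley, K., Vazirani, U.V., Vazirani, V.V., 1987. Matching is as easy as matrix inversion. Combinatorica 7, 105–113.

Schumaker, L.L., 1981. Spline Functions: Basic Theory. Wiley, New York.

Stone, C.J., Huang, J.Z., 2002. Free knot splines in concave extended linear modeling. J. Statist. Plann. Inference 108, 219–253.

Stone, C.J., Huang, J.Z., 2003. Statistical modeling of diffusion processes with free knot splines. J. Statist. Plann. Inference 116, 451–474.

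Tian, X., Taylor, J., 2018. Selective inference with a randomized response. Ann. Statist. 46, 679–710.

Zhou, S., Shen, X., Wolfe, D.A., 1998. Local asymptotics for regression splines and confidence regions. Ann. Statist. 26, 1760–1782.

Zrnic, T., Jordan, M.I., 2023. Post-selection inference via algorithmic stability. Ann. Statist. 51, 1666–1691.
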